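# Listing the Distinct Connected Induced Subgraphs of Arbitrary Graphs with Polynomial Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of listing connected induced subgraphs up to isomorphism. Horváth, Otaki, and Ramon solved it in incremental polynomial time for graphs of bounded tree-width and asked whether arbitrary graphs can be handled as well. We show that they can, deterministically and even with polynomial delay, although no polynomial time algorithm is known for graph isomorphism. We then prove that, for arbitrary transaction graphs and any frequency threshold, frequent connected induced subgraph mining has polynomial delay relative to an oracle for induced subgraph isomorphism. This leads to a necessary and sufficient condition for output polynomial mining in hereditary classes with polynomial time recognition. Finally, for every such class of unlabeled graphs, the members with at most $n$ vertices can be listed up to isomorphism in incremental polynomial time, and with polynomial delay if the class has at most factorial speed. All our algorithms store their output. They rest on the fact that every connected graph with $n\ge2$ vertices has a non-cut vertex whose deletion enlarges the automorphism group by a factor of at most $n^3$.

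## 1 Introduction

A graph mining algorithm has three tasks: it generates candidate patterns, discards those isomorphic to patterns already seen, and matches the rest against the database. For induced patterns, each task appears to be hard. A pattern has exponentially many extensions by one vertex, graph isomorphism is not known to be in P, and induced subgraph isomorphism is NP-complete. Positive results have therefore relied on restrictions of the transaction graphs that deal with all three tasks at once.

Horváth, Otaki, and Ramon [8] studied the *frequent connected induced subgraph mining* (FCISM) problem, which asks for the pairwise non-isomorphic connected graphs occurring as induced subgraphs in at least $t$ transaction graphs. They solved it in incremental polynomial time for bounded tree-width. For arbitrary graphs, they showed that output polynomial time is impossible already for $t=2$, unless P = NP. They left open the case $t=1$: can the distinct connected induced subgraphs of an *arbitrary* graph be listed efficiently, or does their negative result extend to this case?

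Listing the connected vertex *sets* is easy [1], but exponentially many of them may induce the same graph. Deleting vertices one by one and comparing canonical forms gives quasi-polynomial delay by Babai's algorithm [2]. This is the best earlier bound we know of, and it is not output polynomial.

As our main result, we answer the question affirmatively and with *polynomial delay* (Theorem 2). The method also shows that the first two tasks above never obstruct efficient mining. For arbitrary graphs and thresholds, the FCISM problem has polynomial delay relative to a matching oracle (Theorem 3). For a hereditary class with polynomial time recognition, it is solvable in output polynomial time *if and only if* a connected pattern can be matched in time polynomial in the two graphs and the number of distinct connected induced subgraphs of the pattern (Theorem 4). Thus the assumptions on the refinement operator and on isomorphism in the generic theorem of [8] can be dropped.

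The method applies outside data mining as well. For *any* hereditary class of unlabeled graphs given by a membership oracle, we list the members with at most $n$ vertices up to isomorphism, where the $m$-th delay is $2^{\sqrt{2\log m}}\,\mathrm{poly}(n)$ (Theorem 5). For deterministic oracle algorithms this is optimal up to the polynomial factor. If the class has at most factorial speed, the delay is polynomial.

Isomorph-free generation has a long history (see, e.g., [13]). Goldberg [5] listed all unlabeled graphs with polynomial delay, using properties of almost all graphs. Other algorithms exploit the structure of particular classes, such as interval or permutation graphs [11, 18]. The closest work is that of Ramon and Nijssen [15], who obtained polynomial delay without an isomorphism test for monotonic predicates on dense augmentation schemas, for example for patterns growing edge by edge. From their work, and from the subgroup ladders of Schmalz [16], we take the idea of recognizing a graph through stored isomorphisms and automorphism groups of smaller graphs. This idea needs small steps between consecutive graphs. Adding an edge is a small step, but adding a vertex of unbounded degree in general is not.

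We overcome this difficulty in three steps. (1) An entropy argument shows that every connected graph has *some* vertex whose addition is a small step, in the sense that its neighborhood has a polynomial size orbit. (2) Using such vertices, we build a dictionary of isomorphism types with polynomial time operations. (3) The same entropy argument gives an order in which frequent patterns can be joined so that few candidates arise.

Section 2 fixes the notation and Section 3 constructs the dictionary. Section 4 contains the main result, Section 5 treats arbitrary thresholds, and Section 6 treats hereditary classes. We close with open problems in Section 7.

## 2 Preliminaries

**Graphs** Graphs are finite, nonempty, simple, and undirected, with vertex and edge labels from a finite set $\Lambda$. They are *unlabeled* if $|\Lambda|=1$. We regard a graph as a symmetric matrix: the *entry* at $\{x\}$ is the label of $x$, and the entry at $\{x,y\}$ is the label of this edge, or $\bot$ if the edge is absent. Isomorphisms preserve all entries, and a *type* is an isomorphism class.

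As in [8], $G\ominus v$ is $G$ without the vertex $v$, and $H\preccurlyeq_i G$ means that $H$ is isomorphic to an induced subgraph of $G$. We write $G\ominus D$ for the deletion of a set $D$, and we identify components with their vertex sets. A vertex $v$ of a connected graph $G$ with at least two vertices is *non-cut* if $G\ominus v$ is connected. The number of types of connected induced subgraphs of $G$ is denoted by $\nu(G)$.

**Graph classes** All classes are invariant under isomorphism. A class is *hereditary* if it is closed under induced subgraphs. A class of connected graphs is *closed* if it contains all connected induced subgraphs of its members. Every connected proper induced subgraph of a connected graph $H$ lies in $H\ominus v$ for some non-cut vertex $v$: contract the subgraph to a root and take a non-root leaf of a spanning tree. Hence closedness needs to be checked only for deletions of non-cut vertices.

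For a class $\mathcal P$, let $\mathcal P_l$ be the set of its types with $l$ vertices. The *speed* $s(l)$ is the number of members with vertex set $\{1,\dots,l\}$. It is *at most factorial* if $s(l)\le l^{Cl}$ for some constant $C$ and all $l$.

**Attachments** An *attachment* $\alpha$ to a graph $M$ consists of a vertex label and a map $V(M)\to\Lambda\cup\{\bot\}$. The graph $M+\alpha$ is $M$ with one new vertex having these entries. For $u\in V(H)$, let $\mathrm{att}(H,u)$ be the attachment to $H\ominus u$ that restores $H$. Isomorphisms carry attachments to attachments. The *index* $\mathrm{ind}(H,u)$ is the size of the orbit of $\mathrm{att}(H,u)$ under $\mathrm{Aut}(H\ominus u)$. Writing stabilizers with subscripts, we have

$$\mathrm{ind}(H,u)=|\mathrm{Aut}(H\ominus u)|\,/\,|\mathrm{Aut}(H)_u| .$$

**Permutation groups** Groups of degree $n$ are given by generators. We use the following standard facts [17]. The order, point stabilizers, and a generating set of size at most $n^2$ can be computed in polynomial time. An orbit $O$ of attachments can be listed in time $|O|\,\mathrm{poly}(n)$, together with a group element reaching each of its members and with generators of the stabilizer. The listing can be aborted once a prescribed size is exceeded. We also use that

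$$|\Gamma\alpha|\le[\Gamma:\Delta]\cdot|\Delta\alpha| \tag{1}$$

for any subgroup $\Delta$ of $\Gamma$, since each left coset of $\Delta$ contributes one translate of $\Delta\alpha$.

**Listing algorithms** The *$m$-th delay* is the time between outputs $m-1$ and $m$, where the start counts as output $0$ and termination counts as a last output. Following [10], an algorithm has *polynomial delay* if all delays are polynomial in the input size. It runs in *incremental polynomial time* if each delay is polynomial in the size of the input and of the output so far. It runs in *output polynomial time* if its total time is polynomial in the size of the input and of the whole output.

All our algorithms are deterministic and print one graph of each type. Tables are stored as tries, so access time is polynomial in the length of the key. Polynomial factors in the bit length of a label are suppressed, and logarithms are binary.

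## 3 A Dictionary for Closed Classes

Suppose that one *representative* is stored for each type of a class. An *identification* of a graph $H$ is an isomorphism from $H$ to its representative. This section proves the following theorem.

**Theorem 1.** *A closed class $\mathcal S$ with finitely many types can be stored, with generators for the automorphism groups of the representatives, so that the following operations on a connected graph $H$ with $n$ vertices take time $\mathrm{poly}(n)$, independently of the size of $\mathcal S$.*

*(i)* IDENTIFY: *return an identification of $H$, or report that $H\notin\mathcal S$.*

*(ii)* INSERT: *add the type of $H\notin\mathcal S$, provided that all connected proper induced subgraphs of $H$ are in $\mathcal S$.*

### 3.1 Vertices of Small Index

The index of a particular vertex can be exponential, as for a vertex joined to half of a clique. In fact, the automorphism groups of $H$ and $H\ominus u$ can be any two finite groups [7]. We show that the index cannot be large for all non-cut vertices at once. The first lemma is a standard entropy estimate of Shearer type [4], which we prove for completeness.

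**Lemma 1.** *Let $\mathcal Y$ be a nonempty set of graphs on a common vertex set $V$, and let $D\subseteq V$ have $d\ge1$ elements. Then there are $Y\in\mathcal Y$ and $u\in D$ such that at most $|\mathcal Y|^{2/d}$ graphs $Y'\in\mathcal Y$ satisfy $Y'\ominus u=Y\ominus u$.*

*Proof.* Let $Z$ be uniformly distributed on $\mathcal Y$, and let $\mathcal H$ denote entropy. Fix a linear order on the sets $e\subseteq V$ of size one or two, and write $Z_e$ for the entry at $e$. The graph $Z\ominus u$ consists of the entries with $u\notin e$. By the chain rule, and since conditioning does not increase entropy,

$$\mathcal H(Z\mid Z\ominus u)\le\sum_{e\ni u}\mathcal H\bigl(Z_e\mid (Z_f)_{f<e}\bigr).$$

Each $e$ contains at most two vertices, so the sum of the right-hand sides over $u\in D$ is at most $2\mathcal H(Z)=2\log|\mathcal Y|$. Hence $\mathcal H(Z\mid Z\ominus u)\le\frac2d\log|\mathcal Y|$ for some $u\in D$. The left-hand side is the expected logarithm of the number of members of $\mathcal Y$ agreeing with $Z$ outside $u$, and the claim follows. □

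Let $K$ be connected with at least two vertices. An *end* of $K$ is a pair $(c,D)$, where $c$ is a vertex and $D$ is a component of $K\ominus c$, such that $|D|$ is minimum among all such pairs.

**Lemma 2.** *If $(c,D)$ is an end of $K$, then every $u\in D$ is a non-cut vertex.*

*Proof.* Otherwise $K\ominus u$ has a component $D'$ not containing $c$. The graph $K\ominus D$ is connected, contains $c$, and avoids $u$. Thus $D'\subseteq D\setminus\{u\}$, contradicting minimality. □

**Lemma 3.** *Every connected graph $K$ with $n\ge2$ vertices has a non-cut vertex $u$ with $\mathrm{ind}(K,u)\le n^3$.*

*Proof.* Let $(c,D)$ be an end and $d=|D|$. Let $\mathcal Y$ be the set of graphs obtained from $K$ by permuting $D$. Then $|\mathcal Y|^{2/d}\le(d!)^{2/d}\le d^2$. The permutations of $D$ act transitively on $\mathcal Y$, so we may take $Y=K$ in Lemma 1. We obtain a vertex $u\in D$ such that at most $d^2$ members of $\mathcal Y$ agree with $K$ outside $u$. It is non-cut by Lemma 2.

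Put $\Gamma=\mathrm{Aut}(K\ominus u)$ and $\alpha=\mathrm{att}(K,u)$, and let $\gamma\in\Gamma_c$. The components of $K\ominus\{u,c\}$ inside $D$ have fewer than $d$ vertices, while all others have at least $d$. Hence $\gamma$ maps $D\setminus\{u\}$ onto itself.

Let $\gamma'$ agree with $\gamma$ on $D\setminus\{u\}$ and fix every other vertex of $K$. Since $D$ is joined to the rest of $K$ only through $c$, the map $\gamma'$ is an automorphism of $K\ominus u$. Since $u$ has no neighbor outside $D\cup\{c\}$, we have $\gamma'\alpha=\gamma\alpha$. Thus $\gamma'(K)$ is a member of $\mathcal Y$ that agrees with $K$ outside $u$ and in which $u$ has attachment $\gamma\alpha$. It follows that $|\Gamma_c\alpha|\le d^2$. As $[\Gamma:\Gamma_c]\le n$, inequality (1) gives $|\Gamma\alpha|\le nd^2\le n^3$. □

We call a vertex as in Lemma 3 a *pivot*. The next lemma shows that its index stays small when another vertex is added in an arbitrary way.

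**Lemma 4.** *If $u,v$ are distinct vertices of a graph $H$ with $n\ge3$ vertices, then $\mathrm{ind}(H,u)\le n\cdot\mathrm{ind}(H\ominus v,u)$.*

*Proof.* Let $\Gamma=\mathrm{Aut}(H\ominus u)$ and $\alpha=\mathrm{att}(H,u)$. Every $\gamma\in\Gamma_v$ restricts to an automorphism of $H\ominus\{u,v\}$ and leaves the value of $\alpha$ at $v$ unchanged. So $\gamma\alpha$ is determined by its restriction to $H\ominus\{u,v\}$, which lies in the orbit of $\mathrm{att}(H\ominus v,u)$. Thus $|\Gamma_v\alpha|\le\mathrm{ind}(H\ominus v,u)$, and (1) applies. □

### 3.2 Identifying and Inserting Patterns

A non-cut vertex of a connected graph with $n$ vertices is *light* if its index is at most $n^4$. Representatives with one vertex are found by their label. For every other representative $R$, the dictionary holds the following data.

- **(D1)** Generators of $\mathrm{Aut}(R)$.
- **(D2)** A pivot $p$ of $R$ and an identification of $R\ominus p$.
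- **(D3)** For every light vertex $u$ of $R$ and every identification $\varphi:R\ominus u\to M$, a table entry with key $(M,\alpha)$, where $\alpha=\varphi(\mathrm{att}(R,u))$. Its value is an isomorphism from $M+\alpha$ to $R$.

For fixed $u$, the attachments in (D3) form one orbit of $\mathrm{Aut}(M)$, of size $\mathrm{ind}(R,u)$. Thus $R$ contributes at most $|V(R)|^5$ keys. If a key arises more than once, any one of its values is kept.

Given a graph $H$, a vertex $u$, and an identification $\varphi:H\ominus u\to M$, the procedure LOOKUP$(H,u,\varphi)$ searches for the key $(M,\varphi(\mathrm{att}(H,u)))$ and fails if it is absent. If the key is present, its value composed with the natural extension of $\varphi$ is an identification of $H$. By (D3), the lookup succeeds whenever $H\in\mathcal S$ and $u$ is light in $H$. Algorithm 1 removes the assumption of lightness.

**Algorithm 1** EXTEND$(H,v,\varphi)$

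**Require:** a connected graph $H$, a non-cut vertex $v$, an identification $\varphi$ of $H\ominus v$
**Ensure:** an identification of $H$ if $H\in\mathcal S$, and failure otherwise

```
1: if v has degree 1 then return LOOKUP(H, v, φ)
2: let u be the vertex of H ⊖ v that φ maps to the stored pivot
3: compose φ with (D2) to get an identification φ' of H ⊖ {u,v}
4: ψ := EXTEND(H ⊖ u, v, φ'), and fail if this call fails
5: return LOOKUP(H, u, ψ)
```

**Lemma 5.** *Algorithm 1 is correct and runs in polynomial time.*

*Proof.* Let $n=|V(H)|$. In line 2, the vertex $v$ has at least two neighbors. Hence $H\ominus v$ has at least two vertices, and a pivot is stored for it. The graph $H\ominus\{u,v\}$ is connected, and $v$ has a neighbor in it. So $H\ominus u$ is connected and the call in line 4 is legal. There is only one recursive call, on a smaller graph, so the time is polynomial.

Every returned map is an identification. It remains to show, by induction on $n$, that the algorithm succeeds if $H\in\mathcal S$. If $v$ has degree 1, then $\mathrm{ind}(H,v)\le n$ and line 1 succeeds. Otherwise $H\ominus u\in\mathcal S$ by closedness, and line 4 succeeds by induction. Since $u$ is a pivot of $H\ominus v$, Lemma 4 gives $\mathrm{ind}(H,u)\le n(n-1)^3$. Thus $u$ is light in $H$, and line 5 succeeds. □

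*Proof of Theorem 1.* For IDENTIFY, order the vertices of $H$ so that every initial segment induces a connected graph. Identify the first vertex by its label, and then identify the segments in turn by Algorithm 1. If some segment is not in $\mathcal S$, then neither is $H$.

For INSERT, the case $n=1$ is trivial. Otherwise, make $H$ the representative of its type. For every non-cut vertex $u$, compute an identification $\varphi_u:H\ominus u\to M_u$. List the orbit of $\alpha_u=\varphi_u(\mathrm{att}(H,u))$ under the stored group $\mathrm{Aut}(M_u)$, aborting if it exceeds $n^4$ elements. This finds all light vertices and their indices. By Lemma 3 it also finds a pivot $p$, which gives (D2). For each light $u$ and each $\alpha$ in its orbit, the group element reaching $\alpha$ yields an isomorphism $M_u+\alpha\to H$ sending the new vertex to $u$. This gives (D3).

For (D1), the stabilizer of $\alpha_p$ in $\mathrm{Aut}(M_p)$ gives $\mathrm{Aut}(H)_p$. An automorphism of $H$ sending $w$ to $p$ exists if and only if $w$ is non-cut, $M_w=M_p$, and $\alpha_w$ lies in the listed orbit of $\alpha_p$. In this case we obtain one as the composition $H\to M_p+\alpha_w\to H$. These automorphisms, together with $\mathrm{Aut}(H)_p$, generate $\mathrm{Aut}(H)$. Finally, reduce the generating set to at most $n^2$ elements. The data of the older representatives need no change. □

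## 4 Listing the Induced Subgraphs of Arbitrary Graphs

We can now answer the question of [8].

**Theorem 2.** *The distinct connected induced subgraphs of an arbitrary graph can be listed with polynomial delay. More generally, the FCISM problem with $t=1$ can be solved with polynomial delay for arbitrary transaction graphs.*

**Algorithm 2** LIST

**Require:** a database $DB$ of graphs
**Ensure:** all distinct connected induced subgraphs of the graphs in $DB$

```
1: S := the empty dictionary
2: forall connected components G of the graphs in DB do
3:    while G ∉ S do
4:       H := G
5:       while H has a non-cut vertex v with H ⊖ v ∉ S do H := H ⊖ v
6:       insert H into S and print H
```

*Proof.* Consider Algorithm 2, with all membership tests made by IDENTIFY. In line 6, the graph $H$ is a connected induced subgraph of $G$ and is not in $\mathcal S$, while all its non-cut vertex deletions are. So the insertion is legal, $\mathcal S$ stays closed, and no type is printed twice. At termination, $\mathcal S$ contains every component $G$, and hence all its connected induced subgraphs.

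Let $N$ be the total number of vertices in $DB$. Each delay comprises $O(N^2)$ identifications and at most one insertion, so it is polynomial by Theorem 1. □

The order of the output matters here. Listing by increasing size in incremental polynomial time would make $k$-Clique fixed-parameter tractable, since the number of unlabeled patterns with at most $k$ vertices depends only on $k$. Listing by decreasing size would decide, with the second output, whether two connected transaction graphs of equal order are isomorphic. Algorithm 2 follows neither order.

The argument extends to other containment relations. An *induced minor* arises by vertex deletions and edge contractions. A *vertex-minor* arises by vertex deletions and local complementations, that is, complementations of the subgraph induced by the neighbors of a vertex.

**Corollary 1.** *The distinct connected induced minors of an unlabeled graph can be listed with polynomial delay, and so can its distinct connected vertex-minors.*

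*Proof.* Keep a list of pending graphs, initially the components of the given $n$-vertex graph. In each step, take a pending graph $G$ and discard it if $G\in\mathcal S$. Otherwise insert one new graph $H$ as in lines 4–6, and append to the list the at most $n^2$ graphs obtained from $H$ by one contraction (respectively, one local complementation). These graphs are connected.

The final $\mathcal S$ is the least closed class that contains the components and is closed under the operation. This is the required class, because deletions can be performed before all contractions, or after all local complementations. With $r=n^2+n+1$, the $i$-th insertion occurs within $ir$ steps. If there are $M$ insertions, the process ends within $(M+1)r$ steps. We queue the inserted graphs, print one every $r$ steps, and print the rest at the end. □

## 5 Mining with Arbitrary Frequency Thresholds

For $t\ge2$, some assumption on matching is unavoidable by the negative result of [8]. We show that nothing else needs to be assumed.

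**Theorem 3.** *Given an oracle deciding $H\preccurlyeq_i G$ for connected graphs $H$ and transaction graphs $G$, the FCISM problem can be solved with polynomial delay for arbitrary transaction graphs and thresholds.*

**Theorem 4.** *Let $\mathcal G$ be a hereditary class whose membership problem is in P. The following statements are equivalent.*

*(a) The FCISM problem for $\mathcal G$ can be solved in output polynomial time.*

*(b) The FCISM problem for $\mathcal G$ can be solved in incremental polynomial time.*

*(c) For $G,H\in\mathcal G$ with $H$ connected, $H\preccurlyeq_i G$ can be decided in time polynomial in $\nu(H)$ and the sizes of $G$ and $H$.*

Both theorems follow from a levelwise search [12] for an arbitrary closed class $\mathcal P$. As in [8], we use *strong candidates*: connected graphs $H$ such that $H\ominus v\in\mathcal P$ for every non-cut vertex $v$. Let $q$ be a given upper bound on the number of different off-diagonal entries in members of $\mathcal P$. The value $q=|\Lambda|+1$ is always admissible. With $s$ the speed of $\mathcal P$, put $b_1=1$ and

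$$b_l=\max_{1\le d<l}\ \min\bigl\{\,s(d+1)^{2/d},\ |\Lambda|\,q^d\,\bigr\}\qquad(l\ge2). \tag{2}$$

### 5.1 Generating Strong Candidates

**Lemma 6.** *Suppose that $\mathcal P_1,\dots,\mathcal P_l$ are stored in the dictionary. In time $|\mathcal P_l|\,b_l\,\mathrm{poly}(l,|\Lambda|)$ one can produce a list of graphs that contains every type of strong candidate with $l+1$ vertices.*

We obtain candidates by joining two patterns along a common part, as in [9]. Performing all possible joins may take time quadratic in $|\mathcal P_l|$. Instead, we repeatedly choose a common part with few extensions and then discard the patterns extending it. This is in the spirit of triangle listing [3] and worst-case optimal joins [14], but here it must be done up to isomorphism and for connected graphs.

A *marked graph of depth $d$* is a triple $(K,c,D)$ such that $D$ is a union of components of $K\ominus c$, $|D|=d$, and every other component of $K\ominus c$ has more than $d$ vertices. The graph $K$ need not be connected. The set $D$ is the union of the components of $K\ominus c$ with at most $d$ vertices. So marked graphs of equal depth are isomorphic exactly when they are isomorphic as graphs rooted at $c$. For $u\in D$, the triple $(K\ominus u,c,D\setminus\{u\})$ is a marked graph of depth $d-1$.

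A rooted graph $(L,c)$ whose components are stored has a *normal form*. Replace each component by its representative, put the component of $c$ first, move $c$ to the least vertex of its orbit, and sort the other components. Isomorphic rooted graphs have equal normal forms. By Theorem 1, the normal form and an isomorphism to it can be computed in polynomial time. So can $\mathrm{Aut}(L)_c$, which is generated by the stabilizer of $c$ in its component, the groups of the other components, and exchanges of isomorphic ones among these.

Fix $1\le d<l$, and let $A$ be a set of types of marked graphs $(K,c,D)$ of depth $d$ with $K\in\mathcal P$ and $|V(K)|=l$. For a marked graph $(L,c,D')$ of depth $d-1$, abbreviated to $L$, define

$$\mathrm{Ext}_A(L)=\{\alpha:\ (L+\alpha,\ c,\ D'\cup\{\text{new vertex}\})\text{ is a marked graph with type in }A\}.$$

The *weight* of $L$ is $|\mathrm{Ext}_A(L)|$.

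**Lemma 7.** *If $A\neq\emptyset$, then some $L$ has positive weight at most $b_l$.*

*Proof.* Take $(K,c,D)$ with type in $A$. Let $\mathcal Y$ be the set of graphs $Y$ on $V(K)$ such that $Y\ominus D=K\ominus D$ and $(Y,c,D)$ is a marked graph with type in $A$. In such a $Y$, no edge joins $D$ to a vertex outside $D\cup\{c\}$. Thus $Y$ is determined by $Y[D\cup\{c\}]$. This graph is connected and hence belongs to $\mathcal P$, so $|\mathcal Y|\le s(d+1)$.

Choose $Y$ and $u\in D$ by Lemma 1, and let $L=(Y\ominus u,c,D\setminus\{u\})$. The attachments in $\mathrm{Ext}_A(L)$ correspond bijectively to the members of $\mathcal Y$ that agree with $Y$ outside $u$. The weight of $L$ is therefore positive and at most $s(d+1)^{2/d}$. It is also at most $|\Lambda|q^d$, since such an attachment is determined by a vertex label and $d$ entries. □

To compute weights, take one representative $(K,c,D)$ of each member of $A$ and one vertex $u$ from each orbit of $\mathrm{Aut}(K)_c$ on $D$. Compute the normal form $L$ of $(K\ominus u,c)$ and carry $\mathrm{att}(K,u)$ to an attachment $\alpha$ to $L$. We call $(L,\alpha)$ a *seed* of this member.

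Two attachments in $\mathrm{Ext}_A(L)$ lie in the same orbit of $\mathrm{Aut}(L)_c$ exactly when the resulting graphs are isomorphic with $c$ and the new vertex fixed. Hence the seeds with first component $L$ represent each orbit on $\mathrm{Ext}_A(L)$ exactly once. The orbit of a seed has size $|\mathrm{Aut}(L)_c|/|\mathrm{Aut}(K)_{c,u}|$. So the weights can be computed, and updated when a member is removed, without listing any orbit.

**Algorithm 3** JOIN$(l,d)$

**Require:** a dictionary containing $\mathcal P_1,\dots,\mathcal P_l$, and $1\le d<l$
**Ensure:** all types of strong candidates with $l+1$ vertices and an end of size $d+1$, possibly among other graphs

```
1: A := all types of marked graphs (K,c,D) of depth d with K in P_l
2: compute all seeds and weights
3: while A ≠ ∅ do
4:    choose L of least positive weight and list Ext_A(L)
5:    forall seeds (L,α) of members of A, β ∈ Ext_A(L), e ∈ Λ ∪ {⊥} do
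6:       produce L with two new vertices having attachments α and β
            and entry e between them
7:    remove from A all members having a seed at L and update the weights
```

*Proof of Lemma 6.* We produce all extensions of the graphs in $\mathcal P_l$ by a vertex of degree 1, and we run Algorithm 3 for $d=1,\dots,l-1$.

For the running time, note that initially $|A|\le l|\mathcal P_l|$, so there are at most $l^2|\mathcal P_l|$ seeds. Keep the positive weights in a priority queue. By Lemma 7, applied to the current $A$, the weight chosen in line 4 is at most $b_l$. A round using $\sigma$ seeds in line 5 therefore takes time $\sigma b_l\,\mathrm{poly}(l,|\Lambda|)$. Each seed is used in at most one round, which gives the bound.

For completeness, let $H$ be a strong candidate with $l+1$ vertices and with end $(c,D)$. If $|D|=1$, then $H$ is an extension of a member of $\mathcal P_l$ by a vertex of degree 1. Otherwise let $d=|D|-1$. For every $v\in D$, the triple

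$$H_v=(H\ominus v,\ c,\ D\setminus\{v\})$$

is a marked graph of depth $d$, because the other components of $H\ominus c$ have at least $d+1$ vertices. By Lemma 2 we have $H\ominus v\in\mathcal P$. So the types of all $H_v$ are initially in $A$.

Consider the first round that removes one of them, say that of $H_v$, and let $(L,\alpha)$ be a seed of this type at the chosen $L$. Then there are $u\in D\setminus\{v\}$ and a root-preserving isomorphism $\varphi:H\ominus\{u,v\}\to L$ carrying $\mathrm{att}(H\ominus v,u)$ to $\alpha$. At the start of this round, the type of $H_u$ is still in $A$. Hence $\varphi$ carries $\mathrm{att}(H\ominus u,v)$ to some $\beta\in\mathrm{Ext}_A(L)$. With $e$ the entry of $H$ at $\{u,v\}$, line 6 produces a graph isomorphic to $H$. □

### 5.2 The Levelwise Algorithm

**Lemma 8.** *Let $\mathcal P$ be a closed class given by a membership oracle, whose calls count as single steps. Its types with at most $n$ vertices can be listed so that, for every $m$, the $m$-th delay is either $\mathrm{poly}(n,|\Lambda|)$ or at most $b_l\,\mathrm{poly}(n,|\Lambda|)$ for some $l<n$ with*

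$$|\mathcal P_1|+\dots+|\mathcal P_l|\le2m. \tag{3}$$

*Every graph $H$ submitted to the oracle during the $m$-th delay is connected and satisfies $\nu(H)\le2m+1$.*

*Proof.* Find and insert $\mathcal P_1$ with $|\Lambda|$ oracle calls. Then perform stages $l=1,\dots,n-1$, stopping early if $\mathcal P_l=\emptyset$.

In stage $l$, go through the graphs produced by Lemma 6. Use IDENTIFY to discard those that are not strong candidates or are already stored. Submit the others to the oracle, and insert them if they are in $\mathcal P$. This computes $\mathcal P_{l+1}$ in at most $|\mathcal P_l|\,B$ steps, where $B=\lceil b_l\rceil\,p(n,|\Lambda|)$ for a fixed polynomial $p$. The number $B$ is known when the stage starts, since $s(j)=\sum_{K\in\mathcal P_j}j!/|\mathrm{Aut}(K)|$ can be accumulated during the insertions.

The types in $\mathcal P_l$ are printed in stage $l$. Print $\lceil|\mathcal P_l|/2\rceil$ of them before the computation starts. Then print one after every $2B$ steps, and print any that remain when the computation ends. If the supply runs out first, at most $B$ steps of the computation are left. Finally, print $\mathcal P_n$ after the last stage.

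This gives the delay bound, and (3) holds throughout the computation of stage $l$. A graph submitted in this stage is a strong candidate, so its connected proper induced subgraphs have types in $\mathcal P_1\cup\dots\cup\mathcal P_l$. The bound on $\nu(H)$ now follows from (3). □

*Proof of Theorem 3.* The frequent connected patterns form a closed class $\mathcal P$ over the labels occurring in $DB$. Membership in $\mathcal P$ is decided with one matching call per transaction graph. Let $N$ be the total number of vertices in $DB$. A member of $\mathcal P$ on $\{1,\dots,j\}$ is determined by an embedding into a transaction graph, so $s(j)\le N^j$. By (2),

$$b_l\le\max_{d\ge1}N^{2(d+1)/d}=N^4 .$$

Lemma 8 with $n=N$ gives polynomial delay. □

*Proof of Theorem 4.* Clearly (b) implies (a).

Assume (a), and let $G,H$ be as in (c). Mine the database $\{G,H\}$ with $t=2$. The output consists of at most $\nu(H)$ graphs, none larger than $H$. It contains a graph with $|V(H)|$ vertices if and only if $H\preccurlyeq_i G$. This proves (c).

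Assume (c), and run the algorithm of Theorem 3. A submitted graph $H\notin\mathcal G$ is infrequent, because $\mathcal G$ is hereditary. For $H\in\mathcal G$, use the algorithm from (c). The $m$-th delay contains polynomially many such calls, each with $\nu(H)\le2m+1$ by Lemma 8. This proves (b). □

## 6 Listing Hereditary Classes

Lemma 8 does not refer to a database. It therefore applies to the classical problem of generating the graphs of a class.

**Theorem 5.** *Let $\mathcal P$ be a hereditary class of unlabeled graphs given by a membership oracle. Given $n$, the members of $\mathcal P$ with at most $n$ vertices can be listed up to isomorphism so that the $m$-th delay is at most*

$$2^{\sqrt{2\log m}}\cdot\mathrm{poly}(n).$$

*If $\mathcal P$ has at most factorial speed, the delay is $\mathrm{poly}(n)$. Both statements also hold for listing only the connected members.*

*Proof.* The connected members form a closed class with $|\Lambda|=1$ and $q=2$. To list all members, encode each as a complete graph whose two edge labels mean "edge" and "non-edge". The encoded class is closed, has the same speed, and has $|\Lambda|=q=2$. In both cases we apply Lemma 8.

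For $d<l$, inequality (3) gives $s(d+1)\le(d+1)!\cdot2m$. Since $(d+1)!\le(d+1)^d$, we get $s(d+1)^{2/d}\le4n^2m^{2/d}$. The minimum of $(2\log m)/d$ and $d$ is at most their geometric mean, so

$$b_l\le4n^2\max_{d\ge1}\,\min\{m^{2/d},\,2^d\}\le4n^2\,2^{\sqrt{2\log m}} .$$

If $s(j)\le j^{Cj}$ for all $j$, then (2) gives $b_l\le n^{4C}$. □

In particular, with $n$ given in unary, every hereditary class of unlabeled graphs recognizable in polynomial time can be listed in incremental polynomial time. This includes classes such as perfect graphs, for which isomorphism is as hard as for arbitrary graphs. The general bound of Theorem 5 is optimal up to its polynomial factor.

**Proposition 1.** *Consider any deterministic algorithm that lists the members with at most $n$ vertices of every hereditary class, accessing the class only through a membership oracle. For all large $n$, there are a class and an $m$ for which the $m$-th delay is $\Omega\bigl(2^{\sqrt{2\log m}}/n\bigr)$.*

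*Proof.* Let $\mathcal P$ consist of all graphs with fewer than $n$ vertices. Adding any single type with $n$ vertices keeps the class hereditary, so the algorithm must query each such type.

The number $u_n$ of these types is $(1+o(1))\,2^{\binom n2}/n!$ [6]. Hence the output has $M=(1+o(1))\,u_{n-1}$ elements. One of the $M+1$ delays, say the $m$-th, contains at least

$$u_n/(M+1)=(1-o(1))\,2^{n-1}/n$$

queries. For large $n$ we have $m\le M+1\le2^{(n-1)^2/2}$, that is, $2^{\sqrt{2\log m}}\le2^{n-1}$. □

## 7 Concluding Remarks

Theorem 2 and the negative result of [8] locate the boundary of tractability for arbitrary transaction graphs. The FCISM problem has polynomial delay for $t=1$, whereas for $t=2$ it has no output polynomial algorithm unless P = NP. By Theorem 3, this difference is due to matching alone. Our results do not put graph isomorphism in P, since a graph can be identified only after its connected induced subgraphs have been stored, and there may be exponentially many of them.

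Several questions remain open. First, our algorithms use space proportional to the size of the output, up to a polynomial factor in Theorems 2 and 3. Can Theorem 2 be achieved in polynomial space? Second, Proposition 1 concerns oracle algorithms only. Can every fixed hereditary class with polynomial time recognition be listed with polynomial delay?

Finally, we have not optimized the exponents. The size of the dictionary is governed by the bound $n^3$ in Lemma 3. Determining the best possible bound there would be of both combinatorial and practical interest.
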